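# A short last-iterate convergence proof for SARAH with momentum

Claude

*Autonomous unpublished manuscript*

**Keywords:** Variance reduction; Momentum; Last iterate; Lyapunov function; Stochastic optimization

**Abstract.** SARAH-M combines the stochastic recursive gradient estimator with momentum. The main theorem of Yang (2024) asserts that it converges linearly on strongly convex finite sums. As printed, that theorem is false: for every step size $\eta>1$, we give a counterexample made of two scalar quadratics. We prove the theorem under the single additional condition $\eta\le 1/2$, which is automatic when the smoothness constant is at least one. The contraction factor, the restart from the last iterate, the varying momentum coefficients and the possibly nonconvex components are all retained. The proof rests on one recursion for a sum of two squared norms and uses no function values. It also gives a stronger, scale-invariant theorem. The printed statement for $1/2<\eta\le1$ is left undecided.

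## 1. Introduction

Many training problems in machine learning take the form

$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where each $f_i$ is $L$-smooth and $F$ is $\mu$-strongly convex. For this problem, Yang (2024) introduced SARAH-M. It has step size $\eta$, mini-batch size $b$, inner loop length $m$, and momentum coefficients $\beta_k\in[0,\hat\beta]$ with $\hat\beta\le1$. Put $q=\frac{n-b}{b(n-1)}$. The main result of that paper, its Theorem 2, assumes

$$2qmL^2\eta^2\le\frac\eta2-L\eta^2\tag{2}$$

and asserts that the outer iterates satisfy

$$\mathbb E\|\nabla F(\widetilde w_s)\|^2\le\rho^s\|\nabla F(\widetilde w_0)\|^2,\qquad \rho=\frac1{\mu(m+1)(\eta-\hat\beta)}.\tag{3}$$

The requirement $\hat\beta<\eta$ is implicit, since $\rho$ must be positive. The published argument has three stages, and each has a gap.

**Descent:** A bound on the change in $F$ contains a positive multiple of $\|w_k-w_{k-1}\|^2$. This term is dropped from the upper bound between equations (A.2) and (A.3) of that paper.

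**Variance:** An error bound for SARAH is imported and then summed a second time. That bound assumes that consecutive query points differ by $\eta$ times the gradient estimate, which fails with momentum.

**Output:** Equation (A.10) of that paper equates the last squared gradient norm with its average over the inner loop. The algorithm, however, does not select a random iterate.

We avoid both the descent inequality and the averaging. Our results are as follows.

(1) We prove linear convergence of SARAH-M from one Lyapunov recursion. The only external result used is the cocoercivity of the gradient of a smooth convex function.

(2) We deduce that (2) implies (3) whenever $\eta\le1/2$. In particular, the published theorem holds exactly as stated when $L\ge1$.

(3) We show that some restriction is unavoidable, because the implication fails for every $\eta>1$.

Section 2 discusses earlier work, and Section 3 lists the assumptions. Section 4 gives the algorithm and its analysis, Section 5 gives the counterexample, and Section 6 concludes. The proofs are in the appendices.

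**Notations:** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. We set $[n]=\{1,\dots,n\}$, $\kappa=L/\mu$ and $F_S=|S|^{-1}\sum_{i\in S}f_i$. For a random vector $X$, let $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. Throughout, $n\ge2$ and $m\ge1$.

## 2. Related work

Nguyen et al. (2017a) introduced SARAH. They proved the martingale identity for its error and the geometric decay of its estimator within an inner loop. Nguyen et al. (2017b) treated mini-batches and nonconvex components, restarting from a random iterate. The variance computation in Lemma 1 is theirs, and we reprove it.

Li et al. (2019) and Beznosikov and Gasnikov (2022) proved last-iterate convergence without momentum, for convex and cocoercive components respectively. The latter proof is the closest to ours. We follow its plan of bounding the final estimator and its error separately, including the use of one extra estimator that the algorithm never computes. Zhang et al. (2019) obtained decay of the estimator without cocoercivity of the components. None of these results covers the momentum step of SARAH-M.

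For stochastic gradient descent with momentum, Liu et al. (2020) controlled the deviation of a normalized average of past gradients from the current gradient. We use the analogous deviation for the SARAH estimator. The step we add is that its squared norm, plus that of the estimator, contracts in expectation for arbitrary momentum coefficients in $[0,\hat\beta]$ with $\hat\beta<1/2$.

Fareed and Lodhi (2026) used two scalar quadratics with curvature ratio $1:3$ to show that an inner loop of SARAH can stall. Our counterexample uses the same family and adds a momentum schedule.

## 3. Preliminaries

We use the two assumptions of Yang (2024).

**Assumption 1.** Each $f_i$ is differentiable, and $\|\nabla f_i(w)-\nabla f_i(v)\|\le L\|w-v\|$ for all $w,v$.

**Assumption 2.** There is $\mu>0$ such that, for all $w,v$,

$$\langle\nabla F(w)-\nabla F(v),w-v\rangle\ge\mu\|w-v\|^2.\tag{4}$$

Thus $\mu\le L$, and $F$ is convex with an $L$-Lipschitz gradient. Every such function satisfies the cocoercivity inequality (Nesterov, 2004, Theorem 2.1.5)

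$$\|\nabla F(w)-\nabla F(v)\|^2\le L\langle\nabla F(w)-\nabla F(v),w-v\rangle.\tag{5}$$

## 4. SARAH with momentum

Section 4.1 recalls the method, and Section 4.2 analyzes it.

### 4.1. SARAH-M

**Algorithm 1** SARAH-M (Yang, 2024)

> **Input:** $\widetilde w_0$, $\eta>0$, $m$, $b\in[n]$, and a deterministic sequence $\beta_k\in[0,\hat\beta]$.
>
> For $s=1,2,\dots$:
>
> 1. Set $w_0=v_0=\widetilde w_{s-1}$, $G_0=\nabla F(v_0)$ and $v_1=w_1=v_0-\eta G_0$.
> 2. For $k=1,\dots,m$, draw a uniform $b$-element set $S_k\subseteq[n]$, independently of the past, and set
> $$\begin{aligned}G_k&=G_{k-1}+\nabla F_{S_k}(v_k)-\nabla F_{S_k}(v_{k-1}),\\ w_{k+1}&=v_k-\eta G_k,\\ v_{k+1}&=w_{k+1}+\beta_k(w_{k+1}-w_k).\end{aligned}$$
> 3. Set $\widetilde w_s=w_{m+1}$.

**Remark.** Replacing $(f_i,\eta)$ by $(cf_i,\eta/c)$ with $c>0$ leaves all iterates unchanged. Neither (2) nor $\rho$ is invariant under this replacement, which is why the published statement needs a bound on $\eta$.

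### 4.2. Convergence analysis for SARAH-M

We work under the invariant conditions

$$\hat\beta<\tfrac12,\qquad 8qmL^2\eta^2\le1-2L\eta.\tag{6}$$

In the two lemmas and in Appendix A, we replace $f_i$ by $\eta f_i$ and so **take $\eta=1$**. Then

$$0<\mu\le L\le\tfrac12,\qquad \sigma^2:=qL^2\le\frac{1-2L}{8m},\qquad \gamma:=\mu(1-2\hat\beta)\in(0,\tfrac12].\tag{7}$$

Fix one outer iteration and condition on its starting point. Put $\beta_0=0$. The output does not depend on $\beta_m$, so we also take $\beta_m=0$, which gives $v_{m+1}=w_{m+1}$. For the analysis only, define $G_{m+1}$ by the usual update with $S_{m+1}=[n]$. Write

$$z_k=v_k-v_{k+1},\qquad y_k=G_k-G_{k+1},\qquad e_k=G_k-\nabla F(v_k).$$

The first lemma contains all that we need about sampling.

**Lemma 1.** *Under Assumptions 1, 2 and (7), for $0\le k\le m$, the quantities*

$$D_k=\mathbb E\|e_{k+1}\|^2-\mathbb E\|e_k\|^2,\qquad R_k=2\,\mathbb E\|y_k\|^2-\mathbb E\langle z_k,y_k\rangle$$

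*satisfy*

$$0\le D_k\le\sigma^2\,\mathbb E\|z_k\|^2,\qquad R_k\le2D_k-(1-2L)\mu\,\mathbb E\|z_k\|^2.$$

*Moreover, $\mathbb E\langle z_k,y_k\rangle\ge\mu\,\mathbb E\|z_k\|^2$.*

**Proof.** See Appendix A.1. □

Define the momentum buffer $u_k$ and its total weight $a_k$ by

$$u_0=G_0,\quad u_{k+1}=G_{k+1}+\beta_ku_k,\qquad a_0=1,\quad a_{k+1}=1+\beta_ka_k.$$

Then $u_k/a_k$ is a weighted average of $G_0,\dots,G_k$. Our Lyapunov function is

$$V_k=\mathbb E\big[\|G_k\|^2+\|r_k\|^2\big],\qquad r_k=\frac{u_k}{a_k}-G_k.$$

In particular, $V_0=\|\nabla F(w_0)\|^2$.

**Lemma 2.** *Under Assumptions 1, 2 and (7), for $0\le k\le m$,*

$$V_{k+1}\le V_k-\gamma\max\{V_k,\ \mathbb E\|z_k\|^2\}+R_k.\tag{8}$$

**Proof.** See Appendix A.2. □

When $R_k\le0$, the first entry of the maximum makes the estimator decay, and the second bounds its accumulated error. This gives the main theorem, which we state in the original units.

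**Theorem 1.** *Under Assumptions 1, 2 and (6), SARAH-M satisfies, for all $s\ge0$,*

$$\mathbb E\|\nabla F(\widetilde w_s)\|^2\le\rho_0^s\|\nabla F(\widetilde w_0)\|^2,\qquad \rho_0=\frac1{\mu\eta(1-2\hat\beta)(m+1)}.$$

**Proof.** See Appendix A.3, which covers every case with $\rho_0\le2$, and hence every case in which the bound gives convergence. Appendix A.4 checks the remaining parameters. □

**Corollary 1 (Yang's Theorem 2 for $\eta\le1/2$).** *Suppose that Assumptions 1, 2 and (2) hold, and that $\hat\beta<\eta$. If $\eta\le1/2$, then (3) holds. The condition $\eta\le1/2$ is automatic if $L\ge1$.*

**Proof.** Condition (2) reads $8qmL^2\eta^2\le2\eta(1-2L\eta)$. It forces $L\eta\le1/2$, which proves the last sentence. If $\hat\beta<\eta\le1/2$, it also gives (6). Finally, $\eta(1-2\hat\beta)\ge\eta-\hat\beta$, so $\rho_0\le\rho$. □

**Corollary 2.** *Under Assumptions 1 and 2, take $\hat\beta\le1/4$, $\eta=1/(L(2+32q\kappa))$ and $m=\lceil4/(\mu\eta)\rceil-1$. Then SARAH-M reduces the expected squared gradient norm by a factor $\varepsilon\le1/2$ using $O((n+b\kappa+\kappa^2)\log(1/\varepsilon))$ component gradients.*

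**Proof.** We have $8qmL^2\eta^2\le32q\kappa L\eta=1-2L\eta$ and $\rho_0\le1/2$. Since $bq\le1$, an outer iteration costs $n+2bm\le n+16b\kappa+256\kappa^2$ component gradients. □

## 5. Necessity of a step size restriction

The bound on $\eta$ in Corollary 1 cannot be removed, or even relaxed by more than a factor of two.

**Theorem 2.** *For every $\eta>1$, there are two strongly convex quadratics on $\mathbb R$ and parameters satisfying (2), $\hat\beta<\eta$ and $\rho<1$, for which (3) fails at $s=1$ by an arbitrarily large factor. For suitable large $\eta$, it also fails with $\hat\beta=0$.*

**Proof.** See Appendix B. □

The same examples apply if the output is $w_m$ or a uniformly chosen inner iterate. They also refute Theorem 1 of Yang (2024), the single-loop bound

$$\mathbb E\|\nabla F(w_m)\|^2\le2\mu\rho\,[F(w_0)-\min F],$$

because they satisfy $2\mu[F(w_0)-\min F]=\|\nabla F(w_0)\|^2$.

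## 6. Conclusion

The linear convergence of SARAH-M follows from the single recursion (8). The published rate is correct for $\eta\le1/2$ and false in general for each $\eta>1$. We have not decided the printed statement for $1/2<\eta\le1$, although Theorem 1 applies to any step size satisfying (6). Our proof bypasses Yang's single-loop bound in terms of $F(w_0)-\min F$ and does not establish it for small $\eta$. The adaptive variant AdaSARAH-M is not treated here.

## Appendix A. Proofs for SARAH-M

### A.1. Proof of Lemma 1

Condition on $S_1,\dots,S_k$, which determine $v_k$, $v_{k+1}$ and $e_k$. Then $y_k$ is the mean of $b$ vectors drawn without replacement from the $n$ vectors $\nabla f_i(v_k)-\nabla f_i(v_{k+1})$. This population has mean $\bar y_k=\nabla F(v_k)-\nabla F(v_{k+1})$ and total variance $\tau^2\le L^2\|z_k\|^2$.

The centered vectors sum to zero, so two distinct centered draws have expected inner product $-\tau^2/(n-1)$. Hence $y_k$ has conditional mean $\bar y_k$ and conditional variance

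$$\frac{\tau^2}{b}\Big(1-\frac{b-1}{n-1}\Big)=q\tau^2\le\sigma^2\|z_k\|^2.$$

Since $e_{k+1}=e_k-(y_k-\bar y_k)$, we get $D_k=\mathbb E\|y_k-\bar y_k\|^2$, and the bounds on $D_k$ follow.

Put $P=\mathbb E\langle z_k,y_k\rangle=\mathbb E\langle z_k,\bar y_k\rangle$. By (4), $P\ge\mu\,\mathbb E\|z_k\|^2$. By (5),

$$\mathbb E\|y_k\|^2=\mathbb E\|\bar y_k\|^2+D_k\le LP+D_k.$$

Therefore $R_k\le2D_k-(1-2L)P$, which gives the bound on $R_k$. □

### A.2. Proof of Lemma 2

By induction, $u_k=w_k-w_{k+1}$ for $k\le m$, and $1\le a_k\le1/(1-\hat\beta)$ for $k\le m+1$. Fix $k$ and put

$$\theta=1-\frac1{a_{k+1}}=\frac{\beta_ka_k}{a_{k+1}}\in[0,\hat\beta].$$

Divide the identities $z_k=G_k+\beta_ku_k$ and $u_{k+1}=G_{k+1}+\beta_ku_k$ by $a_{k+1}$. Since $\beta_ku_k/a_{k+1}=\theta(G_k+r_k)$, they become

$$G_k=(1-\theta)z_k-\theta r_k,\qquad r_{k+1}=\theta(r_k+y_k).\tag{A.1}$$

Omitting the index $k$ on the right, we obtain

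$$\begin{aligned}\|G_{k+1}\|^2+\|r_{k+1}\|^2&=\|G\|^2-2(1-\theta)\langle z,y\rangle+\|y\|^2+2\theta\langle r,y\rangle+\theta^2\|r+y\|^2\\&\le\|G\|^2-2(1-\theta)\langle z,y\rangle+\|y\|^2+(\theta+2\theta^2)(\|r\|^2+\|y\|^2)\\&\le\|G\|^2-2(1-\theta)\langle z,y\rangle+2\|y\|^2+2\theta\|r\|^2,\end{aligned}$$

where the last line uses $\theta+2\theta^2\le2\theta\le1$. Take expectations, and then use Lemma 1 and $2\mu\le1$:

$$V_{k+1}\le V_k-(1-2\theta)\,\mathbb E\big[\langle z,y\rangle+\|r\|^2\big]+R_k\le V_k-\gamma\,\mathbb E\big[\|z\|^2+2\|r\|^2\big]+R_k.$$

By (A.1), $G$ is a convex combination of $z$ and $-r$, so $\|G\|^2\le\|z\|^2+\|r\|^2$. The last expectation is therefore at least $\max\{V_k,\mathbb E\|z\|^2\}$. □

### A.3. Proof of Theorem 1

By successive conditioning, it suffices to show that $\mathbb E\|\nabla F(w_{m+1})\|^2\le\rho_0V_0$, where $\rho_0=1/(\gamma(m+1))$. Here we assume $\mu m\ge1/4$, which holds whenever $\rho_0\le2$.

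By (7), $2\sigma^2\le(1-2L)\mu$, so Lemma 1 gives $R_k\le0$. Iterating (8) and using $e^{-t}\le1/(et)$ for $t>0$, we get

$$\mathbb E\|G_{m+1}\|^2\le V_{m+1}\le e^{-\gamma(m+1)}V_0\le\frac{\rho_0V_0}{e}.$$

Summing (8) instead gives $\gamma\sum_{k=0}^m\mathbb E\|z_k\|^2\le V_0$. Since $e_0=0$ and $L\ge\mu\ge1/(4m)$, Lemma 1 and (7) yield

$$\mathbb E\|e_{m+1}\|^2\le\frac{\sigma^2V_0}\gamma\le\frac18\Big(1-\frac1{2m}\Big)\Big(1+\frac1m\Big)\rho_0V_0\le\frac9{64}\rho_0V_0.$$

The last step uses $(1-x/2)(1+x)\le9/8$. Finally, $\nabla F(w_{m+1})=G_{m+1}-e_{m+1}$ and $e^{-1/2}<5/8$, so

$$\|\nabla F(w_{m+1})\|_{\rm rms}\le\Big(\frac58+\frac38\Big)\sqrt{\rho_0V_0}=\sqrt{\rho_0V_0}.\qquad\square$$

### A.4. The noncontracting case of Theorem 1

Let $\mu m<1/4$ and put $\delta=1-2\hat\beta\in(0,1]$. Then $\rho_0>\frac{4m}{\delta(m+1)}\ge2$, so only a bound on growth is required.

Suppose first that $m\ge2$. Put $X=\mathbb E\|e_{m+1}\|^2$ and $M^2=V_0+2X$. Summing (8) with $R_k\le2D_k$ and $D_k\ge0$ gives $\|G_k\|_{\rm rms}\le M$ for all $k\le m+1$. Hence $\|u_k\|_{\rm rms}\le a_kM$ and

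$$\|z_k\|_{\rm rms}\le a_{k+1}M\le\frac{2M}{1+\delta}.$$

Since $S_{m+1}=[n]$, we have $D_m=0$. Lemma 1 and $m\sigma^2\le1/8$ now give

$$X\le\frac{V_0+2X}{2(1+\delta)^2},\qquad\text{that is,}\qquad X\le\frac{V_0}{2\delta(2+\delta)}.$$

By Young's inequality,

$$\mathbb E\|\nabla F(w_{m+1})\|^2\le\frac32M^2+3X\le\Big(\frac{3\delta}2+\frac3{2+\delta}\Big)\frac{V_0}\delta\le\frac{5V_0}{2\delta}\le\rho_0V_0.$$

Here the bracket is increasing in $\delta$, and $\rho_0>8/(3\delta)$.

Now let $m=1$. By (5), an exact gradient step does not increase $\|\nabla F\|$. The point $w_2+e_1$ is obtained from $w_0$ by two exact steps, and $\mathbb E\|e_1\|^2\le V_0/8$. Thus

$$\|\nabla F(w_2)\|_{\rm rms}\le\big(1+L/\sqrt8\big)\sqrt{V_0}\le\sqrt{2V_0}\le\sqrt{\rho_0V_0}.\qquad\square$$

## Appendix B. Proof of Theorem 2

Choose integers $m\ge K\ge1$ and put $\lambda=1/(8K^2)$. Take $n=2$, $b=1$, $w_0=1/\lambda$ and

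$$\eta f_1(w)=\frac\lambda4w^2,\qquad \eta f_2(w)=\frac{3\lambda}4w^2.$$

Let $\beta_k=1$ for $1\le k<K$, and $\beta_k=0$ otherwise. Then $q=1$, $\mu\eta=\lambda$ and $L\eta=3\lambda/2$. Condition (2) becomes $9\lambda^2m\le\eta(1-3\lambda)$, which holds whenever $m\le\eta K^4$.

To compute the trajectory, rescale to unit step size and use the notation of Section 4.2. This preserves ratios of gradients, and now $G_0=F'(w_0)=1$. For $k<m$,

$$G_{k+1}=G_k-c_kz_k,\qquad e_{k+1}=e_k-(c_k-\lambda)z_k,$$

where the $c_k$ are independent and uniform on $\{\lambda/2,3\lambda/2\}$. The same formulas hold for $k=m$ with $c_m=\lambda$.

For $k<K$ we have $z_k=G_k+\sum_{j=1}^kG_j$. We claim that $G_0,\dots,G_K\in[1/2,1]$. If this holds up to an index $k<K$, then $(j+1)/2\le z_j\le K$ for all $j\le k$. Consequently $1\ge G_{k+1}\ge1-\frac32\lambda K^2\ge\frac12$, which proves the claim. The increments of $e_k$ are orthogonal, so

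$$\mathbb E e_K^2=\frac{\lambda^2}4\sum_{k<K}\mathbb E z_k^2\ge\frac{\lambda^2K^3}{48}=\frac1{3072K}.$$

For $k\ge K$ we have $z_k=G_k$ and $v_{k+1}=w_{k+1}$. Therefore, for $K<k\le m+1$,

$$\mathbb E[F'(w_k)\mid S_1,\dots,S_K]=(1-\lambda)^{k-K}G_K-e_K.$$

Jensen's inequality and the triangle inequality give

$$\frac{\|F'(w_k)\|_{\rm rms}}{|F'(w_0)|}\ge\frac1{\sqrt{3072K}}-e^{-(k-K)/(8K^2)}.\tag{B.1}$$

Return to the original units. Fix $\eta>1$, take $\hat\beta=1$ and $m=K^4$, and let $K\to\infty$. By (B.1), the squared ratio is at least $(1-o(1))/(3072K)$, uniformly for $m/2\le k\le m+1$. On the other hand,

$$\rho\le\frac{8}{(1-1/\eta)K^2}.$$

Thus $\rho\to0$, and (3) fails by an unbounded factor.

For the example without momentum, take $K=1$, $\hat\beta=0$ and $\eta=m\to\infty$. Then $\rho=8/(m+1)\to0$, while the squared ratio is at least $1/3072-o(1)$ on the same range of $k$.

In both cases this range contains $m$, $m+1$ and at least half of the inner indices. This also proves the claims made after Theorem 2. □
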